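\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\En}{\mathcal E}
\newcommand{\V}{\overline V}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sn}{\|S_t\|_{\V_t^{-1}}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Self-Normalized Bounds That Adapt to the Action Set:\\ An Application to Online Least Squares}
\author{Claude}
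\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard self-normalized bound for vector-valued martingales pays the logarithm of every eigenvalue of the design matrix. We show that the $k$th of these terms can be truncated at a level determined by the action set. The level counts the lines needed to cover the actions once a subspace of dimension less than $k$ has been removed.

We prove a converse for every action set, finite or infinite. The sum of the truncation levels is the optimal bound, up to absolute constants and a change of the horizon from $T$ to $T^{O(\log\log T)}$.

In particular, the factor $\log T$ in the confidence ellipsoid of least squares can be improved to $o(\log T)$ on a set of unit vectors exactly when the set has upper box dimension zero. For a finite set of pairwise nonparallel actions of rank $r$ and a long horizon, the optimal squared radius has order $\log(\text{number of bases})+r\log\log T+\log(1/\delta)$.
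\end{abstract}

\section{Introduction}

Confidence sets for least squares with adaptively chosen covariates usually rest on the self-normalized bound of \citet{APS11}. Its squared radius is a log-determinant, which can be of order $d\log T$ after $T$ observations in dimension $d$. A fixed design needs only order $d$. The difference is the price of adaptivity, and this paper asks how it depends on the set $\D$ from which the covariates are chosen.

Two extreme cases are understood. \citet{Lat23} showed, in continuous time, that the bound cannot be improved for general covariates. For orthogonal actions, order $d\log\log T$ suffices \citep{KK21}. Other refinements do not use the geometry of $\D$. \citet{WWR23} replace the log-determinant by an iterated logarithm plus $d$ times the logarithm of the condition number, which helps when the design is well conditioned. \citet{CQRZ26} obtain scale-invariant bounds when the covariates have smooth conditional distributions. \citet{CR25} and \citet{Janz26} treat other types of noise and retain the determinant.

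We attach to $\D$ numbers $h_1(T)\ge\dots\ge h_d(T)$, defined by a covering problem, and prove that up to absolute constants
\[
\sum_{k=1}^d\log\lambda_k\qquad\text{can be replaced by}\qquad\sum_{k=1}^d\min\{\log\lambda_k,\,h_k(T)\},
\]
where the $\lambda_k$ are the eigenvalues of the regularized design matrix (Theorem~\ref{thm:upper}). Nothing is assumed about the sampling rule or the conditioning of the design. The proof uses the method of mixtures \citep{RS70,PKL04}, with a mixing density that is large near the hyperplanes orthogonal to the actions.

Most of the work goes into the converse (Theorem~\ref{thm:lower}). For every $\D$ we construct a sampling rule, with independent Gaussian noise, under which the squared self-normalized martingale reaches a constant fraction of $\sum_kh_k(T)$. The rule needs a longer horizon, $T^{O(\kappa)}$ with $\kappa=\min\{\log 2d,\log\log T\}$. With a polynomial horizon it loses a factor $O(\kappa)$. We do not claim a match at the same horizon for every set, but Section~\ref{sec:examples} deduces one, with absolute constants and for large $T$, for all finite sets of nonparallel actions and for several infinite sets.

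\subsection{Notation}
We write $\|x\|_A^2=x^\top Ax$, and $\preceq$ for the Loewner order. Eigenvalues are listed in decreasing order. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ is equality up to such constants. A finite set of vectors is \emph{$\sigma$-independent} if $\|\sum_xa_xx\|\ge\sigma\|a\|$ for all coefficient vectors $a$. Logarithms are natural and $H$ is Shannon entropy. A \emph{level} is one of the integers $1,2,4,8,\dots$.

\section{Martingale Tail Inequalities on a Given Action Set}

Let $\D$ be a nonempty subset of the unit ball of $\R^d$ and let $(\F_s)$ be a filtration. Let $x_s\in\D$ be $\F_{s-1}$-measurable, and let $\eta_s$ be $\F_s$-measurable with $\E[e^{\gamma\eta_s}\mid\F_{s-1}]\le e^{\gamma^2/2}$ for all real $\gamma$. Put
\[
S_t=\sum_{s=1}^t\eta_sx_s,\qquad V_t=\sum_{s=1}^tx_sx_s^\top,\qquad \V_t=I+V_t,\qquad d_t=\tr(V_t\V_t^{-1}).
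\]
A deterministic regularizer $V$ and a noise level $R$ are covered by passing to $V^{-1/2}x_s$ and $\eta_s/R$. If the resulting actions have norm at most $L>1$, the proofs of this section apply with $\D/L$ and $L^2T$ in the definitions below. Throughout, $T\ge32$ is an integer and $0<\delta<1$. The result to be improved is the following.

\begin{thm}[\citealp{APS11}]\label{thm:old}
With probability at least $1-\delta$, for all $t\ge0$,
$\sn^2\le\log\det\V_t+2\log(1/\delta)$.
\end{thm}

We first show that a second, data-dependent log-determinant may be subtracted. Fix unit vectors $u_1,\dots,u_K$ and weights $p_1,\dots,p_K\in(0,1]$. A \emph{rounding} assigns to each $x_s$ a vector $\tilde x_s$ that is either zero or the projection of $x_s$ onto a line $\R u_{j(s)}$ within distance $T^{-1/2}$ of $x_s$. Its discounted design matrix is
\[
D_t=I+\sum_{s\le t:\ \tilde x_s\ne0}p_{j(s)}^2\,\tilde x_s\tilde x_s^\top .
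\]

\begin{thm}[Discounted determinant bound]\label{thm:disc}
With probability at least $1-\delta$, for all $t\le T$, all roundings and all $\gamma\in(0,1/2]$,
\[
(1-\gamma)\sn^2\le\log\frac{\det\V_t}{\det D_t}+2(d_t+1)\log\frac2\gamma+2\log T\sum_jp_j+2\log\frac1\delta .
\]
\end{thm}

\begin{proof}
Let $g(z)=(z^2+1/T)^{-1/2}$, let $\phi$ be the standard Gaussian density on $\R^d$, and put
\[
G(\theta)=I+\sum_jp_j^2\,g(\ip{u_j}\theta)^2u_ju_j^\top,\qquad Z=\int\sqrt{\det G(\theta)}\,\phi(\theta)\,d\theta .
\]
By the Cauchy--Binet formula, $\sqrt{\det G(\theta)}\le\sum_B\vol(B)\prod_{j\in B}p_jg(\ip{u_j}\theta)$. Here $B$ runs over the index sets of linearly independent families, and $\vol(B)=\prod_{j\in B}\sigma_j$, where $\sigma_j\le1$ is the distance of $u_j$ from the span of its predecessors in $B$. Under $\phi$, given the preceding inner products, $\ip{u_j}\theta$ is Gaussian with variance $\sigma_j^2$. The conditional mean of $\sigma_jg(\ip{u_j}\theta)$ is therefore at most $1+(2\pi)^{-1/2}\int_{-1}^1g\le\log T$. Hence $Z\le\prod_j(1+p_j\log T)$, and $\log Z\le\log T\sum_jp_j$.

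The mixture
\[
M_t=\frac1Z\int\exp\left(\ip\theta{S_t}-\tfrac12\|\theta\|_{V_t}^2\right)\sqrt{\det G(\theta)}\,\phi(\theta)\,d\theta
\]
is a nonnegative supermartingale with $M_0=1$. With probability at least $1-\delta$ it never exceeds $1/\delta$. On this event, completing the square and applying Jensen's inequality give
\begin{equation}\label{eq:mix}
\sn^2\le\log\det\V_t-\E_\theta\log\det G(\theta)+2\log(Z/\delta),
\end{equation}
where $\E_\theta$ averages over the Gaussian with mean $\V_t^{-1}S_t$ and covariance $\V_t^{-1}$.

Fix a rounding and write $U=\sum_{s\le t}\tilde x_s\tilde x_s^\top=\sum_jw_ju_ju_j^\top$, keeping only the indices with $w_j>0$. Then $\sum_jw_j\le T$, and $U\preceq2V_t+2E$ for a matrix $E\succeq0$ of trace at most one that collects the rounding errors. The function $a\mapsto\log\det(I+\sum_je^{a_j}u_ju_j^\top)$ is convex, again by Cauchy--Binet. At $a_j=\log(p_j^2w_j)$ it equals $\log\det D_t$, and its partial derivatives $\ell_j$ lie in $[0,1]$ and satisfy
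\[
\sum_j\ell_j=\tr(I-D_t^{-1})\le\tr\big(I-(I+2V_t+2E)^{-1}\big)\le\tr\big((2V_t+2E)\V_t^{-1}\big)\le2d_t+2 .
\]
Put $z_j=w_j(\ip{u_j}\theta^2+1/T)$. Convexity and the inequality $\log z\le\gamma z/2+\log(2/\gamma)-1$ give
\[
\log\det G(\theta)\ge\log\det D_t-\sum_j\ell_j\log z_j
\ge\log\det D_t-\frac\gamma2\sum_jz_j-(2d_t+2)\Big(\log\frac2\gamma-1\Big).
\]
Finally, $\E_\theta\sum_jz_j\le\E_\theta\|\theta\|_U^2+1\le2\sn^2+2d_t+3$. Substitute into \eqref{eq:mix} and use $\frac\gamma2(2d_t+3)\le2d_t+2$.
\end{proof}

We now choose the lines. Let $N_k(\eps)$ be the least $N\ge0$ for which there are a subspace of dimension less than $k$ and $N$ lines through the origin whose union is within distance $\eps$ of every point of $\D$. Write $N_k=N_k(T^{-1/2})$ and define
\[
h_k(T)=\log\Big(1+\min\Big\{T,\ \frac{N_k\log T}{k}\Big\}\Big),\qquad\Gamma(T)=\sum_{k=1}^dh_k(T).
\]
Both $N_k$ and $h_k$ are nonincreasing in $k$. Let $r=r(T)\le d$ be the number of $k$ with $N_k>0$. The subspace and the lines together span fewer than $k+N_k$ dimensions. Hence
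\begin{equation}\label{eq:rank}
N_k\ge r-k+1,\qquad\text{and so}\qquad h_k\ge\log(1+\log T)\ge1\quad\text{for }k\le\lceil r/2\rceil .
\end{equation}

\begin{thm}[Truncated determinant bound]\label{thm:upper}
Let $\Gamma_t=\sum_{k=1}^d\min\{\log\lambda_k(\V_t),h_k(T)\}$. With probability at least $1-\delta$, for all $t\le T$,
\[
\sn^2\le8\,\Gamma_t+43(d_t+1)+4\log(1/\delta).
\]
Moreover $d_t\le2\Gamma_t+1$, so the right-hand side is at most $94\,\Gamma_t+86+4\log(1/\delta)$.
\end{thm}

\begin{proof}
For each level $k$ fix a subspace $F_k$ and lines attaining $N_k$. Give these lines the weight $q_k=\min\{1,k/(N_k\log T)\}$, which is nondecreasing in $k$. For each level $m$, apply Theorem~\ref{thm:disc} to the lines of the levels $k\le m$, with $\gamma=1/2$ and failure probability $\delta/(2m)$. These probabilities sum to $\delta$, and $\log T\sum_jp_j\le2m$.

Given $t$, let $m$ be the least level with $m\ge d_t$, so that $m\le2d_t+1$. Round each $x_s$ to a line of the largest possible level $k\le m$, or to zero if no line is close enough. For a level $k\le m$, each $x_s$ is either within $T^{-1/2}$ of $F_k$ or is rounded with weight at least $q_k$. So for $\theta\perp F_k$,
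\[
\|\theta\|_{\V_t}^2\le3\|\theta\|^2+2q_k^{-2}\|\theta\|^2_{D_t-I}\le3q_k^{-2}\|\theta\|_{D_t}^2 .
\]
Let $\rho_i$ be the eigenvalues of $D_t^{-1/2}\V_tD_t^{-1/2}$, let $\lambda_i=\lambda_i(\V_t)\le1+T$, and let $b_i=\min\{\log\lambda_i,h_i\}$. The Courant--Fischer theorem gives $\rho_k\le3q_k^{-2}$ for levels $k\le m$, and $\rho_i\le\lambda_i$ for all $i$. Thus $\log\rho_i\le\log3+2b_k$ when $k\le m$ is a level and $k\le i<2k$. Since $b_i$ is nonincreasing, the sum of $kb_k$ over levels is at most $2\Gamma_t$. For $i\ge2m$ we have $\lambda_i\le2$, because $d_t=\sum_i(1-1/\lambda_i)\le m$, and hence $\log\lambda_i\le2(1-1/\lambda_i)$. Therefore
\[
\log\frac{\det\V_t}{\det D_t}\le4\Gamma_t+2m\log3+2d_t .
\]
Inserting this in Theorem~\ref{thm:disc} and using $\log(2m)\le m\le2d_t+1$ proves the first claim.

Since $N_{r+1}=0$, we have $\sum_{i>r}(\lambda_i-1)\le1$. By \eqref{eq:rank}, $1-1/\lambda_i\le b_i$ for $i\le\lceil r/2\rceil$. Together these give $d_t\le2\Gamma_t+1$.
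\end{proof}

\begin{cor}[Uniform bound]
For each $t$ let $i(t)$ be the least integer $i\ge5$ with $2^i\ge t$, and define $\Gamma_t$ using $T=2^{i(t)}$. With probability at least $1-\delta$, for all $t\ge0$,
\[
\sn^2\le8\,\Gamma_t+43(d_t+1)+4\log(i(t)^2/\delta).
\]
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:upper} with horizon $2^i$ and failure probability $\delta/i^2$ for each $i\ge5$.
\end{proof}

\begin{rem}
On every path $\Gamma_t\le\min\{\log\det\V_t,\Gamma(T)\}$. So Theorem~\ref{thm:upper} never loses more than absolute constants against Theorem~\ref{thm:old}. On the unit ball it gains nothing in order, as the result of \citet{Lat23} leads one to expect.
\end{rem}

\section{A Lower Bound for Every Action Set}

Call a process as above \emph{Gaussian} if each $\eta_s$ is standard normal and independent of $\F_{s-1}$. Let $\beta(T,\delta)$ be the least $b$ such that $\PP(\max_{t\le T}\sn^2>b)\le\delta$ for every Gaussian process with actions in $\D$. No smaller deterministic bound can hold for all sub-Gaussian processes. From now on $\delta\le1/2$, so Theorem~\ref{thm:upper} gives
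\begin{equation}\label{eq:betaupper}
\beta(T,\delta)\le C\big(\Gamma(T)+\log(1/\delta)\big).
\end{equation}

\begin{thm}\label{thm:lower}
Let $T\ge\max\{d,32\}$ and suppose that some action has norm greater than $T^{-1/2}$. For every set $\K$ of $j\ge1$ levels in $\{1,\dots,d\}$,
\[
\beta(T^{200j},\delta)\ge c\Big(\sum_{k\in\K}k\,h_k(T)+\log\frac1\delta\Big).
\]
Consequently, with $\kappa=\min\{\log2d,\log\log T\}$,
\[
\beta(T^{\lceil C\kappa\rceil},\delta)\ge c\Big(\Gamma(T)+\log\frac1\delta\Big),\qquad
\beta(T^{200},\delta)\ge c\Big(\frac{\Gamma(T)}\kappa+\log\frac1\delta\Big).
\]
\end{thm}

We first reduce the theorem to a search problem: learn much about a random vector $\theta$ while playing actions nearly orthogonal to it. We then give two such searches. One learns the scales of some coordinates of $\theta$, and the other learns which actions are orthogonal to $\theta$.

\subsection{Reduction to a Search Problem}

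Let $\M(T)$ be the supremum of $\E\max_{t\le T}\sn^2$ over Gaussian processes. We use the inequality of \citet{Tal96}: if $\eta$ has an absolutely continuous law $\mu$ on $\R$ and $\eta'$ is its increasing transform to a standard normal, then $\E(\eta-\eta')^2\le2\,\mathrm{KL}(\mu\,\|\,N(0,1))$.

\begin{lem}\label{lem:median}
If some action has norm at least $T^{-1/2}$, then $\beta(T,\delta)\ge c(\M(T)+\log(1/\delta))$.
\end{lem}
\begin{proof}
Playing that action $T$ times makes $\|S_T\|^2_{\V_T^{-1}}$ at least half of a $\chi^2_1$ variable. So $\beta(T,\delta)\ge c\log(1/\delta)$, and it suffices to prove $\M(T)\le2b^2+8$, where $b^2=\beta(T,1/2)$.

Take a Gaussian process, let $Y=\max_{t\le T}\sn$, and let $\mathbb Q=\PP(\,\cdot\mid Y>b+u)$ for some $u>0$ for which this is defined. Let $\eta_s'$ be the increasing transform of $\eta_s$ that is standard normal under $\mathbb Q$ given $\F_{s-1}$. Talagrand's inequality and the chain rule for relative entropy give
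\[
\E_{\mathbb Q}\sum_{s\le T}(\eta_s-\eta_s')^2\le-2\log\PP(Y>b+u).
\]
Under $\mathbb Q$ the process $(x_s,\eta_s')$ is Gaussian, so its maximum $Y'$ is at most $b$ with probability at least $1/2$. Also $(Y-Y')^2\le\sum_s(\eta_s-\eta_s')^2$, because $\|\sum_{s\le t}a_sx_s\|_{\V_t^{-1}}\le\|a\|$ for all $a$. The left-hand side of the display is thus at least $u^2/2$. Hence $\PP(Y>b+u)\le e^{-u^2/4}$ and $\E Y^2\le2b^2+8$.
\end{proof}

A \emph{search} involves a hidden random variable $\omega$ with finitely many values, and a vector $\theta$ with $\|\theta\|\le1/2$ that is determined by $\omega$ and independent public randomness. A randomized procedure takes a bounded number of steps of two kinds. A \emph{measurement} chooses $x_s\in\D$ and observes a sign $y_s\in\{-1,1\}$ whose mean, given $\omega$ and the past, is $\ip{x_s}\theta$. A \emph{question} reveals a chosen function of $\omega$. Let $\tau$ be the number of measurements and $\mathcal G_s$ everything seen just before $y_s$, including $x_s$. Define
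\[
J=\E\sum_{s\le\tau}\Var\big(\ip{x_s}\theta\mid\mathcal G_s\big),\qquad\En=\E\sum_{s\le\tau}\ip{x_s}\theta^2 .
\]
Let $H_{\rm q}$ be the expected sum of the conditional entropies of the answers to questions, and let $H_{\rm end}$ be the expected entropy of the final posterior of $\omega$.

\begin{lem}\label{lem:search}
For every search with $\tau\le T$,
\[
\tfrac34\big(H(\omega)-H_{\rm q}-H_{\rm end}\big)\le J\le2H(\omega),\qquad\M(T)\ge\frac{J^2}{4(1+\En)} .
\]
\end{lem}
\begin{proof}
The relative entropy between two signs with means $a,b\in[-1/2,1/2]$ lies between $(a-b)^2/2$ and $4(a-b)^2/3$, by Pinsker's inequality and the $\chi^2$ bound. So the total information that the measurements give about $\omega$ lies between $J/2$ and $4J/3$. By the chain rule it equals $H(\omega)-H_{\rm q}-H_{\rm end}$.

For the last claim, let $p=\PP(y_s=1\mid\mathcal G_s)\in[1/4,3/4]$ and let $z$ be the upper $p$-quantile of the standard normal law. With fresh randomness, draw $\eta_s$ from that law conditioned on $(z,\infty)$ if $y_s=1$, and on $(-\infty,z]$ otherwise. Then $\eta_s$ is standard normal and independent of $\F_{s-1}=\mathcal G_s\vee\sigma(\eta_1,\dots,\eta_{s-1})$. Continuing after $\tau$ with any action and fresh noise gives a Gaussian process. Moreover,
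\[
\E[\eta_s\mid\mathcal G_s,y_s,\omega]=\frac{e^{-z^2/2}}{2p(1-p)\sqrt{2\pi}}\,\big(y_s-\E[y_s\mid\mathcal G_s]\big),
\]
and the coefficient exceeds $1/2$ because $|z|<0.7$. Hence $\E\ip\theta{S_\tau}\ge J/2$. The Cauchy--Schwarz inequality gives $J^2/4\le\E\|\theta\|^2_{\V_\tau}\cdot\E\|S_\tau\|^2_{\V_\tau^{-1}}\le(1+\En)\M(T)$.
\end{proof}

\subsection{Searching for Scales}

\begin{lem}\label{lem:scales}
Let $n\ge\max\{d,32\}$ be an integer. If $\D$ contains a $(1/n)$-independent set of size $r\ge1$, then $\M(n^{33})\ge c\,r\log\log n$.
\end{lem}
\begin{proof}
Let the set be $\{a_1,\dots,a_r\}$. Playing each member $n^2$ times gives $\E\sn^2=d_t\ge r/2$ at time $t=rn^2$. We may therefore assume that $n$ exceeds a large absolute constant.

Let $\omega_1,\dots,\omega_r$ be independent and uniform on $\{1,\dots,K\}$, where $K=\lfloor\log_2n\rfloor$. Let $\theta$ be the shortest vector with $\ip{a_i}\theta=Y_i:=n^{-2}2^{-\omega_i}$ for all $i$. Then $\|\theta\|\le1/2$. For $i=1,\dots,r$ in turn, measure $a_i$ until some value of $\omega_i$ has posterior probability above $1/2$. Abort after $n^{33}$ measurements.

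Distinct values $Y,Y'$ of $Y_i$ satisfy $(Y-Y')^2\ge Y^2/4$. So while $a_i$ is measured, the posterior variance of $Y_i$ is at least $1/16$ of its second moment. Thus $\En\le16J\le32r\log K\le32n^2$. Each measurement has $Y_i^2\ge n^{-6}$, so the search aborts with probability at most $32n^{-25}$. It follows that $H_{\rm end}\le r(\log2+\frac12\log K)+1$. As $H(\omega)=r\log K$ and there are no questions, Lemma~\ref{lem:search} gives $J\ge c\,r\log\log n$ and $\M(n^{33})\ge cJ$.
\end{proof}

\subsection{Searching for Orthogonal Actions}

The next lemma is the main step. It shows that the entropy of the leverage scores of a design is a lower bound.

\begin{lem}\label{lem:lev}
Let $n\ge\max\{d,32\}$ be an integer. Let $X\subset\D$ have at most $n$ points, and let each subset of $X$ of size one or two be $(1/n)$-independent. For weights $v_x\in[1/n,n]$ put
\[
W=I+\sum_{x\in X}v_xxx^\top,\qquad\ell_x=v_x\|x\|^2_{W^{-1}},\qquad\bar\ell=\sum_x\ell_x,\qquad Q=\sum_x\ell_x\log\frac1{\ell_x}.
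\]
There is an absolute constant $C_0\ge1$ such that $Q\ge C_0(\bar\ell+1)\log\log n$ implies $\M(n^{33})\ge cQ$.
\end{lem}

\begin{proof}
Put $z_x=\sqrt{v_x}\,W^{-1/2}x$. Then $\|z_x\|^2=\ell_x$ and $\sum_xz_xz_x^\top\preceq I$. Since $W\preceq n^3I$, any one or two of the $z_x$ are $n^{-3}$-independent. For $P\subset X$ let $[P]$ be the span of $\{z_x:x\in P\}$. We write $P+x$ and $P-x$ for adding and deleting a point.

\medskip\noindent\emph{Step 1: the hidden set.}
Draw $B\subset X$ with probability proportional to the Gram determinant of $(z_x)_{x\in B}$. This is a determinantal point process \citep[see][]{KT12}. Its normalizing constant is $\det(I+\sum_yz_yz_y^\top)$. Comparing with the same constant for $X-x$ gives
\[
\mu_x:=\PP(x\in B)=z_x^\top\Big(I+\sum_yz_yz_y^\top\Big)^{-1}z_x\in[\ell_x/2,\ell_x].
\]
Split $B$ into $A$ and $A'$ by independent fair coins. The hidden variable is $\omega=A$.

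Let $\bar z_x$ be the projection of $z_x$ onto $[B]^\perp$, and let $\nu_x=\|\bar z_x\|^2$. Adding $x$ to $B$ multiplies the Gram determinant by $\nu_x$. So for any function $f$,
\begin{equation}\label{eq:insert}
\E\sum_{x\in A}f(x,A-x,A')=\frac12\,\E\sum_{x:\,\nu_x>0}\nu_xf(x,A,A').
\end{equation}
In the same way, $\E\sum_{x\in B}f(x,B-x)=\E\sum_x\nu_xf(x,B)$. In particular $\E\nu_x=\mu_x$. Since $\nu_x\le\ell_x$, induction gives $\PP(A=P)\le\PP(P\subset B)\le\prod_{x\in P}\ell_x$. Hence
\begin{equation}\label{eq:HA}
H(A)\ge Q'/2,\qquad\text{where}\quad Q'=\sum_x\mu_x\log(1/\ell_x)\ge Q/2 .
\end{equation}

\medskip\noindent\emph{Step 2: the span of $A$ carries half of this entropy.}
Let $\rho=n^{-8}$ and
\[
\N(P)=\{y\in X:\dist(z_y,[P])\le\rho\},\qquad G(P)=\rho I+\sum_{y\in\N(P)}z_yz_y^\top .
\]
We claim that
\begin{equation}\label{eq:half}
\E\sum_{x\in A}\log\frac1{\|z_x\|^2_{G(A)^{-1}}}\le\frac{Q'}4+\bar\ell+1 .
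\end{equation}
The left-hand side will bound the cost of identifying $A$ inside $\N(A)$. The reason for the saving is that $[A+x]$ and $[A'+x]$ meet only in the line through $z_x$.

Let $a_x=\rho+\sum_{y\in\N(A+x)}\nu_y$, and define $a_x'$ in the same way from $A'$. With $w=\bar z_x/\|\bar z_x\|$, the Cauchy--Schwarz inequality gives $\|z_x\|^2_{G(A+x)^{-1}}\ge\ip{z_x}w^2/\|w\|^2_{G(A+x)}\ge\nu_x/a_x$. By \eqref{eq:insert} and the symmetry between $A$ and $A'$, the left-hand side of \eqref{eq:half} is at most
\begin{equation}\label{eq:split}
\frac14\,\E\sum_x\nu_x\log\frac{a_xa_x'}{\nu_x^2}\le\frac{Q'+\bar\ell}4+\frac14\,\E\sum_x\nu_x\log\frac{a_xa_x'}{\nu_x}.
\end{equation}
Here we used $\nu\log(t/\nu)\le t$ with $t=\ell_x$.

Call $x$ with $\nu_x>0$ \emph{good} if $(z_y)_{y\in B+x}$ is $n^{-2}$-independent, and \emph{bad} otherwise. If $(z_y)_{y\in B}$ is not $n^{-2}$-independent, one member has squared distance below $n^{-3}$ from the span of the others. By the insertion identity for $B$, this has probability at most $n^{-2}$. The same identity then gives $\E\sum_{x\text{ bad}}\nu_x\le1/n$. Since $a_x,a_x'\le2n$, each term of the last sum in \eqref{eq:split} is at most $\nu_x\log(4n^3)+1/n$. The bad points thus contribute at most $2$ to its expectation.

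A good point contributes at most $a_xa_x'$. Remove from $a_x$ and $a_x'$ the term $\rho$ and all terms $\nu_y<n^{-4}$. This lowers the product by at most $1/n$. Say that a good $x$ \emph{links} the ordered pair $(y,y')$ if $y\in\N(A+x)$, $y'\in\N(A'+x)$ and $\nu_y,\nu_{y'}\ge n^{-4}$. Then
\[
\sum_{x\text{ good}}a_xa_x'\le1+\sum_{x\text{ good}}\ \sum_{(y,y')\text{ linked by }x}\nu_y\nu_{y'} .
\]
If $x$ links $(y,y')$, then $z_y=\alpha z_x+f+e$ with $f\in[A]$ and $\|e\|\le\rho$. Projecting onto $[B]^\perp$ shows that $|\alpha|\ge n^{-2}/2$ and that the angle between $\bar z_y$ and $\R\bar z_x$ has sine at most $n^{-6}$. The same holds for $y'$. Therefore $\nu_y\nu_{y'}\le2\ip{\bar z_y}{\bar z_{y'}}^2$.

No second point $\tilde x$ links the same pair. Otherwise, comparing the two expressions for $z_y$, and the two for $z_{y'}$, gives
\[
z_{\tilde x}=\alpha_1z_x+f_1+e_1=\alpha_2z_x+f_2+e_2,\qquad f_1\in[A],\quad f_2\in[A'],\quad\|e_1\|,\|e_2\|\le4n^{-6}.
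\]
Because $x$ is good, the coefficients of $(\alpha_1-\alpha_2)z_x+f_1-f_2$ in the family indexed by $B+x$ have norm at most $8n^{-4}$. So $\|f_1\|\le8n^{-4}$ and $\dist(z_{\tilde x},\R z_x)<n^{-3}$, a contradiction. We conclude that
\[
\sum_{x\text{ good}}a_xa_x'\le1+2\sum_{y,y'}\ip{\bar z_y}{\bar z_{y'}}^2\le1+2\bar\ell .
\]
Together with \eqref{eq:split}, this proves \eqref{eq:half}.

\medskip\noindent\emph{Step 3: the search.}
The public randomness is a uniformly random orthonormal basis of $\R^d$. If $|A|<d$, let $\vartheta$ be a unit vector orthogonal to $[A]$ in the span of the first $|A|+1$ basis vectors. Given $A$, it is uniform on the unit sphere of $[A]^\perp$, up to sign. If $|A|=d$, let $\vartheta=0$. Put $\theta=W^{-1/2}\vartheta/2$, so that $\ip x\theta=\ip{z_x}\vartheta/(2\sqrt{v_x})$. This vanishes for $x\in A$.

At any moment let $\pi_x$ be the posterior probability that $x\in A$, and $s_x^2$ the posterior mean of $\ip x\theta^2$. The search first asks for $|A|$. It then repeats the following until all members of $A$ are confirmed or $n^{33}$ measurements have been made.
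\begin{itemize}
\item If some point $x$ not yet asked about has $s_x<n^{-15}$, ask whether $x\in A$.
\item Otherwise measure one of the points not yet asked about, choosing $x$ with probability $\pi_x/(Zs_x^2)$, where $Z$ is the normalizing constant.
\end{itemize}

\medskip\noindent\emph{Step 4: bounding $\En$.}
We adapt the information ratio argument of \citet{RVR16}. Consider a measurement, and let sums run over the unasked points with $\pi_x>0$. The number of unconfirmed members of $A$ is $m=\sum_x\pi_x\ge1$. Almost surely, the confirmed members confine $\theta$ to a known subspace of dimension at most $m+1\le2m$. Let $\bar\theta$ be the posterior mean of $\theta$, let $\theta_y$ be its posterior mean given $y\in A$, and put
\[
u=\frac1m\sum_x\pi_x\frac{\ip x{\bar\theta}^2}{s_x^2}\in[0,1],\qquad M_{xy}=\frac{\sqrt{\pi_x\pi_y}}{s_x}\ip x{\theta_y-\bar\theta}.
\]
In conditional expectation, the measurement contributes $m/Z$ to $\En$ and $(1-u)m/Z$ to $J$.

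Let $\Psi$ be the sum over $y\in X$ of the posterior entropy of the indicator of $y\in A$. No step increases $\Psi$ in expectation. By Pinsker's inequality, the measurement decreases it in expectation by at least $\sum_{x,y}M_{xy}^2/(2Z)$. The matrix $M$ has rank at most $2m$. Since $\ip x{\theta_x}=0$ and $|\ip x{\bar\theta}|\le s_x$, its nuclear norm is at least $\sum_x|M_{xx}|\ge mu$. Hence $\sum_{x,y}M_{xy}^2\ge mu^2/2$, and the decrease is at least $u^2m/(4Z)$.

Let $\Psi_0$ be the initial value of $\Psi$. As $\PP(x\in A)\le\ell_x/2$, we have $H(A)\le\Psi_0\le\min\{n,Q/2+\bar\ell\}$. Summing the inequality $1\le2(1-u)+u^2$ with weights $m/Z$ and using Lemma~\ref{lem:search}, we get
\begin{equation}\label{eq:energy}
\En\le2J+4\Psi_0\le8\Psi_0 .
\end{equation}
Every measured point has $s_x^2\ge n^{-30}$, so $\E\tau\le8n^{31}$. The limit of $n^{33}$ measurements is thus reached with probability at most $8n^{-2}$. Otherwise $A$ is known at the end. Hence $H_{\rm end}\le1$.

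\medskip\noindent\emph{Step 5: bounding $H_{\rm q}$.}
A coordinate of a uniform unit vector in dimension at most $n$ has absolute value below $t$ with probability at most $t\sqrt n$. This and Markov's inequality give, for each $y\in X$,
\[
\PP\big(y\notin\N(A),\ |\ip y\theta|<n^{-13}\big)\le2n^{-4},\qquad
\PP\big(y\text{ is asked about},\ |\ip y\theta|\ge n^{-13}\big)\le n^{-4}.
\]
So outside an event of probability $3n^{-3}$, only points of $\N(A)$ are asked about.

The first question has entropy at most $1+\E|A|\le1+\bar\ell$. The entropy of any other answer is at most the expected logarithmic loss of any prediction of it. When $y$ is asked about, let $G_y$ be $\rho I$ plus the sum of $z_xz_x^\top$ over the points asked about so far, including $y$. Predict ``yes'' with probability
\[
q_y=\|z_y\|^2_{G_y^{-1}}/b,\qquad b=\log(1/\rho)=8\log n .
\]
Since $n^{-6}/(2b)\le q_y\le1/2$, the total loss never exceeds $n^2$, and the exceptional event contributes at most $1$. Outside it, $G_y\preceq G(A)$. The positive answers then cost at most $|A|\log b$ plus the sum in \eqref{eq:half}, whose terms are nonnegative. For the negative answers, note that
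\[
\|z_y\|^2_{G_y^{-1}}=1-\frac{\det(G_y-z_yz_y^\top)}{\det G_y}\le\log\frac{\det G_y}{\det(G_y-z_yz_y^\top)} .
\]
They therefore cost at most
\[
2\sum_yq_y\le\frac2b\log\det\frac{G(A)}\rho\le\frac2b\big(|A|\log(1+1/\rho)+n\rho\big)\le4|A|+1 .
\]
Here we used that the eigenvalues of $G(A)-\rho I$ are at most one, and that those after the first $|A|$ sum to at most $n\rho^2$. Altogether, $H_{\rm q}\le Q'/4+C(\bar\ell+1)\log\log n$.

By \eqref{eq:HA} and Lemma~\ref{lem:search}, $\frac43J\ge Q/8-C(\bar\ell+1)\log\log n\ge Q/16$ if $C_0$ is large enough. By \eqref{eq:energy}, $1+\En\le13Q$. The last inequality of Lemma~\ref{lem:search} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

It remains to build a design whose leverage scores have large entropy. Let $\eps=T^{-1/2}$ and $n=T^{6j}$. Note that $r\ge1$.

\medskip\noindent\emph{The points.}
Suppose that $Y\subset\D$ is not contained in the $\eps$-neighborhood of any subspace of dimension less than $k$. Choose $k$ points of $Y$ whose parallelepiped has more than half of the supremal volume. Each is at distance at least $\eps/2$ from the span of the others, since otherwise replacing it would double the volume. We call such a set a \emph{$k$-frame}. It is $\eps/(2\sqrt k)$-independent, and hence $1/(2T)$-independent. Since $N_r>0$, there is an $r$-frame in $\D$, and Lemma~\ref{lem:scales} gives
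\begin{equation}\label{eq:lil}
r\log\log n\le C\M(n^{33}).
\end{equation}

For $k\in\K$ put $n_k=\lfloor\min\{T,N_k/k\}/j\rfloor$. Let $k_1>k_2>\cdots$ be the members of $\K$ with $n_k\ge1$. For $k=k_1,k_2,\dots$ in turn, choose $n_k$ successive $k$-frames, each among the actions farther than $\eps$ from all lines through points of earlier frames. This is possible by the definition of $N_k$, because the number of earlier points is less than $\sum_{k'\in\K,\,k'\ge k}k'n_{k'}\le N_k$. Let $X_i$ be the union of the $k_i$-frames and $X=\bigcup_iX_i$. Then $|X|\le T^2$. Every point has norm at least $\eps/2$, and every pair spans an area of at least $\eps^2/4$. So subsets of size one or two are $T^{-2}$-independent.

\medskip\noindent\emph{The weights.}
We use a version, with bounded weights, of the scaling of \citet{Bar98} and \citet{For02}. With $W$ and $\ell_x$ as in Lemma~\ref{lem:lev}, minimize
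\[
\log\det W-\sum_i\sum_{x\in X_i}\frac{\log v_x}{8n_{k_i}}\qquad\text{subject to}\qquad0<v_x\le T^{6i}\quad(x\in X_i).
\]
A minimizer exists, because the objective diverges when a weight tends to zero. At a minimizer $\ell_x\le1/(8n_{k_i})$ for $x\in X_i$, with equality unless $v_x=T^{6i}$. In the latter case call $x$ \emph{saturated}. Since $v_x\ge\ell_x$, all weights lie in $[1/n,n]$.

Suppose that a $k_i$-frame has $b$ saturated points. Each has $\|x\|^2_{W^{-1}}\le T^{-6i}$. A unit vector $\xi$ in their span has coefficients of norm at most $2T$, so $\|\xi\|^2_{W^{-1}}\le4T^{3-6i}$. Hence $W$ has $b$ eigenvalues of size at least $T^{6i-3}/4\ge4T^{6i-4}$. Let $W_0$ be $I$ plus the terms of $W$ from $X_1,\dots,X_{i-1}$, so that $W_0\preceq2T^{6i-4}I$. Evaluating a trace in an eigenbasis of $W$ gives
\[
\frac b2\le\tr\big(W^{-1}(W-W_0)\big)=\sum_{i'\ge i}\sum_{x\in X_{i'}}\ell_x\le\sum_{i'\ge i}\frac{k_{i'}}8\le\frac{k_i}4 .
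\]
At least half of each frame is therefore unsaturated, and
\[
Q\ge\frac1{16}\sum_ik_i\log(8n_{k_i}),\qquad\bar\ell\le r/4 .
\]

\medskip\noindent\emph{Conclusion.}
If $Q\ge C_0(\bar\ell+1)\log\log n$, then $Q\le C\M(n^{33})$ by Lemma~\ref{lem:lev}. Otherwise the same bound follows from \eqref{eq:lil}; this includes the case $X=\emptyset$. For $k\in\K$ we have $h_k\le\log(1+n_k)+\log(j(1+\log T))$, and $h_k=0$ if $k>r$. Thus
\[
\sum_{k\in\K}kh_k\le16Q+2r\log\log n\le C\M(T^{198j}).
\]
Lemma~\ref{lem:median} now gives the first claim.

For the other two claims, it suffices to find $O(\kappa)$ levels on which $\sum kh_k\ge c\,\Gamma(T)$, and to apply the first claim to all of them or to the best one. The sum over all $O(\log2d)$ levels is at least $\Gamma(T)$. By \eqref{eq:rank}, at most one level has $0<h_k<1$, and it contributes at most twice as much as the preceding level. Group the levels with $h_k\ge1$ by the value of $\lfloor\log_2h_k\rfloor$. There are $O(\log\log T)$ groups, and the largest level of each carries at least a quarter of its sum. \qed

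\section{Particular Action Sets}\label{sec:examples}

We can now say exactly when the logarithm in Theorem~\ref{thm:old} is needed.

\begin{cor}
Fix $\delta\le1/2$ and a set $\D$ that contains a nonzero action.
\begin{enumerate}
\item $\beta(T,\delta)=o(\log T)$ if and only if $\log N_1(\eps)=o(\log(1/\eps))$ as $\eps\to0$. For a set of unit vectors, this means that the upper box dimension is zero.
\item $\beta(T,\delta)=O(\log\log T)$ if and only if $N_1(\eps)$ is bounded by a power of $\log(1/\eps)$ as $\eps\to0$.
\end{enumerate}
\end{cor}
\begin{proof}
For large $T$ we have $c\,h_1(T)\le\beta(T^{200},\delta)$ and $\beta(T,\delta)\le C(d\,h_1(T)+\log(1/\delta))$.
\end{proof}

\begin{rem}[Polynomial regression]
Let $d\ge2$ and $\D=\{d^{-1/2}(1,u,\dots,u^{d-1}):u\in E\}$, where $E\subset[0,1]$ is the symmetric Cantor set of dimension $\alpha\in(0,1)$. Take $d$ disjoint scaled copies of $E$ inside $E$. By compactness and the Vandermonde determinant, every proper subspace stays a fixed distance away from the image of one of them. Hence $\log N_k(\eps)\sim\alpha\log(1/\eps)$ for all $k\le d$. Equation \eqref{eq:betaupper} and Theorem~\ref{thm:lower} with one level give, for $T$ large in terms of $d$ and $\alpha$,
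\[
\beta(T,\delta)\asymp\alpha\,d\log T+\log(1/\delta).
\]
The log-determinant on this set can be $(1+o(1))\,d\log T$, however small $\alpha$ is.
\end{rem}

\begin{rem}[One covering number is not enough]
Let $e_1,\dots,e_d$ be the standard basis, $d\ge3$, and compare
\[
\D_1=\{(e_i+ue_d)/\sqrt2:\ i<d,\ |u|\le1\},\qquad
\D_2=\{e_1\cos u+e_2\sin u:\ u\in\R\}\cup\{e_3,\dots,e_d\}.
\]
Both span $\R^d$ and have box dimension one. Points from distinct segments of $\D_1$ are $2^{-1/2}$-independent, so $N_k(\eps)\ge c/\eps$ for all $k<d$ and small $\eps$. For $\D_2$ we have $N_k\le d$ when $k\ge3$. For large $T$ it follows that $\beta(T,1/2)\asymp d\log T$ on $\D_1$, whereas $\beta(T,1/2)\asymp\log T+d\log\log T$ on $\D_2$.
\end{rem}

For finite sets the answer is combinatorial.

\begin{cor}
Let $\D$ be a finite set of nonzero, pairwise nonparallel vectors. Let $r$ be its rank and $\mathcal B$ the number of its subsets that are bases of its span. Suppose that its linearly independent subsets are $\sigma$-independent, and let $T_0=\lceil\max\{32,|\D|^2,2d/\sigma^2\}\rceil$. For $T\ge T_0^{C\log\log T_0}$,
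\[
\beta(T,\delta)\asymp\log\mathcal B+r\log\log T+\log(1/\delta).
\]
\end{cor}
\begin{proof}
Let $T\ge T_0$. Then $k$ independent actions cannot all be within $T^{-1/2}$ of a subspace of dimension less than $k$. So $N_k$ is the least number of actions outside such a subspace $F_k$, and $r(T)$ is the rank. Put $\Sigma=\sum_{k\le r}\log(1+N_k/k)$. Since $N_k\log T\le T$, \eqref{eq:rank} gives $\Gamma(T)\asymp\Sigma+r\log\log T$.

When a basis is built in order, there are at least $N_k$ choices for its $k$th element. By \eqref{eq:rank}, $\prod_{k\le r}(1+k/N_k)\le(r+1)^r/r!\le e^r$. Hence $\log\mathcal B\ge\sum_{k\le r}\log(N_k/k)\ge\Sigma-r$.

Conversely, by filling positions from the last to the first, any basis can be ordered so that for each level $k$ the elements in positions $k,\dots,2k-1$ lie outside $F_k$. This block has at most $\binom{N_k+k}{k}\le(e(1+N_k/k))^k$ possible contents. Hence $\log\mathcal B\le2\Sigma+2r$.

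Thus $\Gamma(T)\asymp\log\mathcal B+r\log\log T$ for $T\ge T_0$. The upper bound is \eqref{eq:betaupper}. For the lower bound, apply Theorem~\ref{thm:lower} at the largest $T_1$ with $T_1^{\lceil C\log\log T_1\rceil}\le T$. It satisfies $T_1\ge T_0$ and $\log\log T_1\asymp\log\log T$.
\end{proof}

For example, let the actions be the comparisons $(e_u-e_v)/\sqrt2$, one for each edge of a connected simple graph on $d$ vertices. Then $r=d-1$, one may take $\sigma=1/(2d)$, and $\mathcal B$ is the number of spanning trees.

\section{Application to Least Squares and Linear Bandits}

Suppose that we observe $y_s=\ip{x_s}{\theta_*}+\eta_s$, where $\|\theta_*\|\le S$. Let $\hat\theta_t=\V_t^{-1}\sum_{s\le t}y_sx_s$ be the ridge estimate, and put $\varrho=S+(94\,\Gamma(T)+86+4\log(1/\delta))^{1/2}$.

\begin{cor}
With probability at least $1-\delta$, $\|\hat\theta_t-\theta_*\|_{\V_t}\le\varrho$ for all $t\le T$. If $\D$ is compact and $x_t$ maximizes $\ip x{\hat\theta_{t-1}}+\varrho\|x\|_{\V_{t-1}^{-1}}$ over $\D$, then on the same event
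\[
\sum_{t=1}^T\max_{x\in\D}\ip{x-x_t}{\theta_*}\le2\varrho\sqrt{2Td\log(1+T/d)} .
\]
\end{cor}
\begin{proof}
The first claim follows from Theorem~\ref{thm:upper} and $\hat\theta_t-\theta_*=\V_t^{-1}(S_t-\theta_*)$. The second is the argument of \citet{DHK08} and \citet{APS11}. The regret in round $t$ is at most $2\varrho w_t$, where $w_t=\|x_t\|_{\V_{t-1}^{-1}}\le1$. Also $\sum_tw_t^2\le2\sum_t\log(1+w_t^2)=2\log\det\V_T\le2d\log(1+T/d)$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{rem}
Compared with \citet{APS11}, the term $d\log T$ in the squared radius is replaced by $\Gamma(T)$. At $\theta_*=0$ the estimation error equals $\sn$, so Theorem~\ref{thm:lower} bounds from below every valid deterministic radius for this ellipsoid. It makes no claim about confidence sets of other shapes or about the regret of other algorithms.
\end{rem}

\end{document}
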